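\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
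\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Spike Variations for Stochastic Volterra Integral Equations\\
with Random Horizons and Path-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known maximum principles for stochastic Volterra integral equations with
controlled diffusion and non-convex control domain concern a terminal cost paid
at a deterministic time. We prove one in which the terminal cost is a random
functional of the whole trajectory, of class $C^2$ for the supremum norm and
with bounded second derivative. In particular, the horizon may be any bounded
stopping time. The coefficients are $C^2$ in the state, with bounded derivatives
and uniformly continuous second derivatives, relative to kernels that may be
singular. Besides continuity of the drift kernel in $L^1$ and of the diffusion
kernel in $L^2$, we impose one chaining condition. For a diffusion coefficient
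$K(t,s)\widetilde\sigma(s,x,u)$ with scalar $K$, it is equivalent to sample
continuity of the Gaussian process $\int_0^tK(t,s)\,dW(s)$. For nonnegative
nonincreasing convolution kernels it is an explicit integral test, and when the
test fails a linear problem with a suitable stopping time has value $-\infty$.
For the classical terminal cost the chaining condition is not needed, and the
theorem of Wang and Yong is recovered.
\end{abstract}

\noindent{\bf Keywords.} Stochastic Volterra integral equations, spike
variation, random horizon, path-dependent cost, singular kernels, generic
chaining.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20, 60H20, 45D05, 60G17.

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a scalar Brownian motion
$W$, with augmented filtration $\{\cF_t\}$. We study the controlled stochastic
Volterra integral equation (SVIE) in $\R^n$
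\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^tb(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dW(s),
\qquad t\in[0,T],
\end{equation}
together with the cost functional
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X(\cdot))+\int_0^Tg(s,X(s),u(s))\,ds\Big].
\end{equation}
The control domain $U$ is any nonempty measurable space, and $\cU$ is the set of
progressive $U$-valued processes. All data may be random, and $\Phi$ is a
functional of the trajectory.

\medskip\noindent
{\bf Problem (C).} Minimize $J(u)$ over $u\in\cU$.
\medskip

Our leading example is a horizon given by a stopping time $\theta\le T$:
\begin{equation}\label{stopcost}
J(u)=\E\Big[h(\theta,X(\theta))+\int_0^\theta g(s,X(s),u(s))\,ds\Big].
\end{equation}

For stochastic differential equations (SDEs) with controlled diffusion and
non-convex $U$, the maximum principle is due to Peng \cite{Peng}. For SVIEs,
Yong \cite{Yong} treated convex $U$ by means of backward SVIEs (BSVIEs). Wang
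\cite{Wang} removed convexity, using operator-valued second-order adjoint
processes. Wang and Yong \cite{WY} then replaced these processes by the solution
of an explicit system of backward equations. Their Theorem~6.1, for coefficients
bounded and continuous in the time variable $t$, is the result that we extend.
Hamaguchi \cite{Ham} reached singular convolution kernels with a Laplace-type
representation. His expansion uses $K_b\in L^{3/2}$ and $K_\sigma\in L^6$, which
for the kernel $r^{\mathsf H-1/2}$ means $\mathsf H>1/3$.

In the last three works the terminal cost is $h(X(T))$. Stopping times and
path-dependent costs have been studied for SDEs and delay equations; see
\cite{Yang,HP,GM}. We know of no such result for \eqref{state} with non-convex
$U$. For an SDE, \eqref{stopcost} reduces to a fixed horizon once the
coefficients are switched off after $\theta$. This fails for \eqref{state},
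because the state keeps moving through the variable $t$. Moreover, $X(\theta)$
formally contains $\int_0^\theta\sigma(\theta,s,X(s),u(s))\,dW(s)$, whose
integrand anticipates. Writing $\theta$ for $T$ in the Hamiltonian of \cite{WY}
gives a false statement (Example~\ref{ex}).

Our results assume that $b,\sigma,g,\Phi$ are $C^2$ in the state, with the
bounds listed in (H1)--(H2) below, and that the kernels are continuous in $L^1$
and $L^2$ in the sense of (K1).
\begin{itemize}
\item Theorem~\ref{main} is a maximum principle for \eqref{cost} under one
further kernel condition, (K2). It covers all bounded random horizons that do
not depend on the state, combined control and stopping, and the cost
$\E\min_th(t,X(t))$ (Corollary~\ref{cor}).
\item For $\sigma=K(t,s)\widetilde\sigma(s,x,u)$ with scalar $K$, condition (K2)
holds exactly when $\int_0^tK(t,s)\,dW(s)$ has continuous paths. The principle is
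thus valid for every such kernel for which the simplest state equation has a
trajectory in the domain of $\Phi$. For a nonnegative nonincreasing convolution
kernel $K\in L^2$, the condition reads
\begin{equation}\label{test}
\int_{0+}\Big(\int_0^yK(r)^2dr\Big)^{1/2}\frac{dy}{y\sqrt{\log(1/y)}}<\infty .
\end{equation}
It holds for all $\mathsf H>0$. When it fails, a linear problem of the form
\eqref{stopcost} has value $-\infty$ (Theorem~\ref{sharp}).
\item For the cost $h(X(T))$, (K2) is not needed, and under the hypotheses of
\cite{WY} our inequality is theirs (Section~\ref{secWY}).
\end{itemize}

The argument runs as follows. The derivative of $\Phi$ is a random measure. We
pair it with the coefficients through a Stieltjes-type integral against its
martingale integrand, and this defines the Hamiltonian. For a fractional kernel,
a single spike of length $\e$ moves the state by at least $\e^{\mathsf H}$ in
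the supremum norm, which is too much for a second-order expansion of $\Phi$. We
therefore scatter many short spikes at random, with density $\e$. Chaining shows
that the state then moves by $O(\sqrt\e)$. Averaging over the spikes removes
their interactions, to leading order, from the quadratic form.

Several tools are borrowed. Spikes spread over many intervals are classical in
infinite-dimensional control \cite{LY}. Describing the second-order term through
a linear forward equation follows \cite{FHT,DM,Wang}. The chaining method and the
regularity theory of Gaussian processes, including the test \eqref{test}, are due
to Dudley, Fernique and Talagrand; see \cite{Tal87,Tal14}. Estimates for
stochastic integrals in the spirit of Lemma~\ref{max} appear in \cite{KMR,CW}.

Section~2 contains the assumptions and the basic estimates. Section~3 introduces
the Hamiltonian and states the expansion of the cost, which is proved in
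Section~7. The quadratic form is computed in Section~4, and the linear equations
used there and in Section~3 are solved in Section~5. Section~6 contains the
maximum principle, its special cases and the sharpness of (K2). Section~8 lists
what remains open.

\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\E_s$ for conditional
expectation given $\cF_s$, taken in its optional version. The constant $C$ may
change from line to line. The functional $\Phi$ is defined on $C(\TT;\R^n)$, and
we treat two settings at once:
\[
\text{(A)}\quad\TT=\{T\},\qquad\qquad\text{(B)}\quad\TT=[0,T].
\]
Setting (B) is our main concern. Setting (A) is the classical one. For $p\ge2$
and measurable processes with values in a separable Hilbert space, put
\begin{align*}
\|x\|_{(p)}&=\sup_t\|x(t)\|_p,&
\|Y\|_*&=\int_0^T\|Y(t)\|_2\,dt&&\text{in (A)},\\
\|x\|_{(p)}&=\big\|\esssup_t|x(t)|\big\|_p,&
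\|Y\|_*&=\Big\|\int_0^T|Y(t)|\,dt\Big\|_2&&\text{in (B)}.
\end{align*}
Let $\cS^p$ be the space of progressive $x$ with $\|x\|_{(p)}<\infty$ that are
continuous into $L^p(\Omega)$ in (A), and have continuous paths in (B). Let $\cY$
be the space of progressive $Y$ with $\|Y\|_*<\infty$. For measurable $x$ and
progressive $Y$,
\begin{equation}\label{dual}
\E\int_0^T|Y||x|\,dt\le\|Y\|_*\|x\|_{(2)},\qquad
\|Y\|_*\le2\sup_a\E\int_0^T|Y|a\,dt,
\end{equation}
where $a$ runs over nonnegative progressive processes with $\|a\|_{(2)}\le1$. For
the second inequality, truncate $Y$ and take $a(t)=|Y(t)|/\|Y(t)\|_2$ in (A). In
(B), take $a(t)=\frac12\E_t\xi$ with $\xi\ge0$, $\|\xi\|_2\le1$, and use Doob's
inequality.

Let $\Pi_mx=\sum_ke_{m,k}\,x(t_k)$ be the piecewise linear interpolation of $x$
at the points $t_k=kT2^{-m}$; the $e_{m,k}$ are the hat functions.

A \emph{field} is a pair $f=(f_0,f_1)$ of functions of $(t,s,\omega)$, measurable
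for the product of the Borel $\sigma$-field in $t$ and the progressive
$\sigma$-field in $(s,\omega)$, and equal to zero for $s\ge t$. We set
\[
\cI f(t)=\int_0^tf_0(t,s)\,ds+\int_0^tf_1(t,s)\,dW(s).
\]
Fix two Borel functions $\kappa_0,\kappa_1:[0,T]^3\to[0,\infty)$ such that
$\kappa_i(\cdot,\cdot,s)$ is a pseudometric for every $s$. A field is
\emph{dominated} by a progressive process $a\ge0$ if
\begin{equation}\label{dom}
|f_i(t,s)-f_i(t',s)|\le a(s)\,\kappa_i(t,t',s),\qquad t,t',s\in[0,T],\quad i=0,1.
\end{equation}
In particular $|f_i(t,s)|\le a(s)\kappa_i(t,0,s)$. For coefficients of product
form, with kernels $K_i$ vanishing for $s\ge t$, one takes
$\kappa_i(t,t',s)=|K_i(t,s)-K_i(t',s)|$. For a Borel set $E\subset[0,T]$ let
\[
d_0^E(t,t')=\int_E\kappa_0(t,t',s)\,ds,\qquad
d_1^E(t,t')=\Big(\int_E\kappa_1(t,t',s)^2ds\Big)^{1/2},
\]
and write $d_i=d_i^{[0,T]}$.

\medskip\noindent
{\bf (K1)} $d_0(t,t')+d_1(t,t')\to0$ uniformly as $|t-t'|\to0$.

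\medskip\noindent
{\bf (K2)} There are nonempty sets $S_j\subset[0,T]$, $j\ge0$, with at most
$2^{2^j}$ points, such that
\[
\beta_k:=\sup_t\sum_{j\ge k}2^{j/2}d_1(t,S_j)\longrightarrow0\qquad(k\to\infty).
\]

From now on, {\bf (K)} means (K1) in setting (A), and (K1)--(K2) in setting (B).
It is assumed until the end of Section~6.3, and in Section~7. Condition (K1)
holds for all convolution kernels $K_0\in L^1$, $K_1\in L^2$. Uniform grids show
that (K2) holds if $d_1(t,t')\le C(\log(eT/|t-t'|))^{-\beta}$ for some
$\beta>1/2$, and so for every H\"older continuous $d_1$.

Let $\pi_jt\in S_j$ be a $d_1$-nearest point to $t$. Define
$\gamma=\gamma_0+\gamma_1$ by
\[
\gamma_0(E)=|E|+\sup_td_0^E(t,0),\qquad
\gamma_1(E)=\sup_td_1^E(t,0)+\sup_t\sum_{j\ge0}2^{j/2}d_1^E(\pi_jt,\pi_{j+1}t),
\]
where the last term is omitted in (A). The part $j\ge k$ of the series is at most
$2\beta_k$. Hence $\gamma(E)\le\gamma([0,T])<\infty$.

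For $N\ge1$ put $\lambda=T/N$, $r_i=i\lambda$ and $E_i=(r_{i-1},r_i]$. For
$\e\in(0,1)$, let $E_{N,\e}$ be the random union of intervals obtained by keeping
each of $E_1,\dots,E_N$ independently with probability $\e$. This choice is made
on an auxiliary space, independently of $W$. Averages over it are denoted by
$\mathbf M$.

\begin{lemma}\label{sets}
We have $\gamma(E)\to0$ as $|E|\to0$. For fixed $\e$ and $\eta>0$, with
probability tending to one as $N\to\infty$,
\[
\gamma_0(E_{N,\e})\le\e\gamma_0([0,T])+\eta,\qquad
\gamma_1(E_{N,\e})\le\sqrt\e\,\gamma_1([0,T])+\eta .
\]
\end{lemma}

\begin{proof}
Let $w\in L^1(0,T)$. Then $\int_Ew\to0$ as $|E|\to0$. The variable
$\int_{E_{N,\e}}w$ has mean $\e\int_0^Tw$ and variance at most
$\sum_i(\int_{E_i}w)^2\to0$. This gives the corresponding limits of
$d_i^E(t,t')$ for each fixed pair $(t,t')$. By (K1), the functions
$t\mapsto d_i^E(t,0)$ are equicontinuous uniformly in $E$, so their suprema are
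controlled by finitely many $t$. The first $k$ terms of the series involve only
finitely many pairs, and the rest is at most $2\beta_k$.
\end{proof}

\begin{lemma}\label{max}
There are numbers $c_m\to0$ with the following property. Let $p\ge2$, and let $f$
be a Hilbert-valued field that vanishes for $s\notin E$ and is dominated by $a$,
with $\|a\|_{(p)}<\infty$. Then $\cI f$ has a version in $\cS^p$, and
\begin{equation}\label{maxest}
\|\cI f\|_{(p)}\le C\gamma(E)\|a\|_{(p)},\qquad
\|\cI f-\Pi_m\cI f\|_{(p)}\le Cc_m\|a\|_{(p)},
\end{equation}
where $C$ depends only on $p$. If $f_1=0$, then $\gamma(E)$ may be replaced by
$\gamma_0(E)$.
\end{lemma}

\begin{proof}
In (A), the Minkowski and Burkholder--Davis--Gundy (BDG) inequalities give
\[
\|\cI f(t)-\cI f(t')\|_p\le C\big(d_0^E(t,t')+d_1^E(t,t')\big)\|a\|_{(p)},
\]
and everything follows. In (B), the increments of the Lebesgue integral are
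bounded pathwise by $d_0^E(t,t')\esssup a$. It remains to treat
$M(t)=\int_0^tf_1(t,s)\,dW(s)$ in (B).

\emph{Step 1: $a=1$.} The BDG inequality, with its constant of order $\sqrt q$,
gives
\begin{equation}\label{subg}
\|M(t)-M(t')\|_q\le C_0\sqrt q\,d_1^E(t,t'),\qquad q\ge2,
\end{equation}
with $C_0$ universal. With the convention $0/0=0$, let
\[
\xi=\sup_{j\ge0}\ \max_{r,r'\in S_j\cup S_{j+1}}
\frac{|M(r)-M(r')|}{2^{j/2}d_1^E(r,r')}.
\]
There are at most $2^{2^{j+3}}$ pairs at level $j$. Markov's inequality with
$q=p2^{j+3}$ gives
\[
\Pb\big(\xi>C_0\sqrt{8p}\,y\big)\le\sum_j(2y^{-p})^{2^{j+3}}\le Cy^{-8p},
\qquad y\ge2 .
\]
So $\|\xi\|_p\le C$ for every $p$. Since $M(\pi_jt)\to M(t)$ in $L^2$, almost
surely, for all dyadic $t$ and all $k$,
\[
|M(t)-M(\pi_kt)|\le\xi\sum_{j\ge k}2^{j/2}d_1^E(\pi_jt,\pi_{j+1}t)\le2\xi\beta_k .
\]
Taking $k=0$ and applying \eqref{subg} at the points of $S_0$, we get
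$\|\sup_t|M(t)|\|_p\le C\gamma_1(E)$. If $d_1(t,t')\le2^{-k}$, then
$d_1(\pi_kt,\pi_kt')\le2^{1-k/2}\beta_k+2^{-k}$, and therefore
\[
|M(t)-M(t')|\le\xi\,(6\beta_k+2^{-k/2}).
\]
By (K1), this yields a continuous version and the second bound in
\eqref{maxest}. Only \eqref{subg} has been used.

\emph{Step 2: general $a$.} The process $a^*(s)=\esssup_{r\le s}a(r)$ is adapted,
nondecreasing and left-continuous, and $a\le a^*$ a.e. For $k\in\mathbb Z$, let
$M^k$ be the integral of $f_1\one_{\{2^{k-1}<a^*\le2^k\}}$. This integrand
vanishes up to the stopping time $\varrho_k=\inf\{s:a^*(s)>2^{k-1}\}\wedge T$,
and $M^k=0$ outside the event $A_k=\{\varrho_k<T\}\in\cF_{\varrho_k}$. If
$\Pb(A_k)>0$, then $2^{-k}M^k$ satisfies \eqref{subg} under
$\Pb(\,\cdot\mid A_k)$.

Let $\Psi_k=\sup_t|M^k(t)|$ and $c=\gamma_1(E)$. Step~1 gives
$\E\Psi_k^{2p}\le C(c2^k)^{2p}\Pb(A_k)$. Since $\Psi_k=0$ unless
$2^{k-1}<a^*(T)$, H\"older's inequality for sums gives
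\[
\sum_k\Psi_k\le C\,a^*(T)^{1/2}\Big(\sum_k2^{-kp}\Psi_k^{2p}\Big)^{1/(2p)} .
\]
By the Cauchy--Schwarz inequality,
\[
\E\Big(\sum_k\Psi_k\Big)^p\le Cc^p\big(\E a^*(T)^p\big)^{1/2}
\Big(\sum_k2^{kp}\Pb(A_k)\Big)^{1/2}\le Cc^p\,\E a^*(T)^p .
\]
Thus $\sum_kM^k$ converges uniformly to a continuous version of $M$, and the
first bound holds. The same computation with
$\Psi_k=\sup_t|M^k-\Pi_mM^k|$ and $c=c_m$ gives the second.
\end{proof}

We write $F=(b,\sigma)$, extended by zero for $s\ge t$. Below, $L$ is a constant
and $\varpi$ is a bounded nondecreasing function with $\varpi(0+)=0$.

\medskip\noindent
{\bf (H1)} $\varphi\in\cS^2$. The map $F$ is jointly measurable, with the
progressive $\sigma$-field in $(s,\omega)$, and is $C^2$ in $x$. For all $x,y,u$,
the fields $F(\cdot,\cdot,0,u)$, $F_x(\cdot,\cdot,x,u)$ and
$F_{xx}(\cdot,\cdot,x,u)$ are dominated by $L$, and
$F_{xx}(\cdot,\cdot,x,u)-F_{xx}(\cdot,\cdot,y,u)$ is dominated by
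$\varpi(|x-y|)$.

\medskip\noindent
{\bf (H2)} The map $\Phi:\Omega\times C(\TT;\R^n)\to\R$ is $\cF_T$-measurable in
$\omega$ and twice continuously Fr\'echet differentiable in $x$, with
\[
\|\Phi_{xx}\|\le L,\qquad\E\big(|\Phi(0)|+\|\Phi_x(0)\|^2\big)<\infty .
\]
The map $g$ is jointly measurable in the same sense as $F$ and is $C^2$ in $x$,
with
\[
|g_x(s,0,u)|+|g_{xx}(s,x,u)|\le L,\qquad
|g_{xx}(s,x,u)-g_{xx}(s,y,u)|\le\varpi(|x-y|).
\]
Also $\E\int_0^T|g(s,0,u(s))|\,ds<\infty$ for every $u\in\cU$.

\begin{proposition}\label{wp}
Let $G(\cdot,\cdot,y)$ be a field depending measurably on $y$, such that
$G(\cdot,\cdot,0)=0$ and $G(\cdot,\cdot,y)-G(\cdot,\cdot,y')$ is dominated by
$L|y-y'|$. For $\psi\in\cS^p$, the equation $x=\psi+\cI[G(x)]$ has a unique
solution in $\cS^p$, and $\|x\|_{(p)}\le C\|\psi\|_{(p)}$. In particular, under
{\rm(H1)}, equation \eqref{state} has a unique solution in $\cS^2$ for each
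$u\in\cU$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{sets} and~\ref{max}, for large $N$ each map
$x\mapsto\cI[\one_{E_i}G(x)]$ has Lipschitz constant at most $1/2$ on $\cS^p$.
Put $x^0=\psi$, and let $x^i$ be the fixed point of
$x\mapsto x^{i-1}+\cI[\one_{E_i}G(x)]$. Then $x^i=x^{i-1}$ on $[0,r_{i-1}]$ and
$\|x^i\|_{(p)}\le2\|x^{i-1}\|_{(p)}$, so $x^N$ is a solution with the stated
bound. Uniqueness follows on $E_1,E_2,\dots$ in turn. For \eqref{state}, take
$G(y)=F(y,u)-F(0,u)$ and $\psi=\varphi+\cI[F(0,u)]$.
\end{proof}

\section{The Hamiltonian and the Variation of the Cost}

Fix $\bar u\in\cU$ with state $\bar X$. The symbols $F_x,F_{xx},g_x,g_{xx}$
without arguments are evaluated along $(\bar X(s),\bar u(s))$. Given $v\in\cU$,
put
\[
\delta F(t,s)=(\delta b,\delta\sigma)(t,s)
=F(t,s,\bar X(s),v(s))-F(t,s,\bar X(s),\bar u(s)),
\]
and define $\delta F_x,\delta g,\delta g_x$ in the same way. We call $v$ a
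\emph{bounded direction} if, for some constant $R$, we have $v=\bar u$ wherever
$|\bar X|>R$. Then $\delta F$ and $\delta F_x$ are dominated by a constant, and
$\delta g_x$ is bounded.

We first pair a random measure with a field. Let $\mu=\nu+Y(t)\,dt$, where
$Y\in\cY$ and $\nu$ is an $\cF_T$-measurable $\R^n$-valued measure on $\TT$ with
square-integrable total variation. Put $\|\mu\|=\||\nu|(\TT)\|_2+\|Y\|_*$. The
variables $\mu_{m,k}=\int e_{m,k}\,d\mu$ lie in $L^2(\Omega)$, so
\[
\mu_{m,k}=\E\mu_{m,k}+\int_0^T\zeta_{m,k}(s)\,dW(s)
\]
for some square-integrable progressive $\zeta_{m,k}$. Define
\begin{equation}\label{pair}
\cL^m_\mu[f](s)=\sum_k\Big(\la\E_s\mu_{m,k},f_0(t_k,s)\ra
+\la\zeta_{m,k}(s),f_1(t_k,s)\ra\Big).
\end{equation}

\begin{lemma}\label{pairing}
Let $f$ be dominated by $a$, with $\|a\|_{(2)}<\infty$. Then $\cL^m_\mu[f]$
converges in $L^1(ds\,d\Pb)$. The limit $\cL_\mu[f]$ is bilinear in $(\mu,f)$ and
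has the following properties.
\begin{itemize}
\item[\rm(a)] $\cL_\mu[cf]=c\,\cL_\mu[f]$ for scalar progressive $c$ with
$\|ca\|_{(2)}<\infty$.
\item[\rm(b)] $\E\int_0^T\cL_\mu[f]\,ds=\E\int\la\cI f,d\mu\ra$.
\item[\rm(c)] If $f$ vanishes for $s\notin E$, then
$\E\int_0^T|\cL_\mu[f]|\,ds\le C\|\mu\|\gamma(E)\|a\|_{(2)}$.
\item[\rm(d)] If $a$ is constant, then $\cL_\mu[f]\in\cY$.
\end{itemize}
\end{lemma}

\begin{proof}
Property (a) is clear for $\cL_\mu^m$. By the It\^o isometry,
\[
\E\int_0^T\cL_\mu^m[f]\,ds=\sum_k\E\la\mu_{m,k},\cI f(t_k)\ra
=\E\int\la\Pi_m\cI f,d\mu\ra .
\]
Apply this to $cf$, where $c$ is the sign of $\cL^m_\mu[f]-\cL^{m'}_\mu[f]$. By
\eqref{dual} and \eqref{maxest},
\[
\E\int_0^T|\cL^m_\mu[f]-\cL^{m'}_\mu[f]|\,ds\le C\|\mu\|(c_m+c_{m'})\|a\|_{(2)} .
\]
This proves convergence, and (a) and (b) pass to the limit. For (c), apply (b) to
$f\operatorname{sgn}\cL_\mu[f]$. For (d), combine (a), (c) and the second
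inequality in \eqref{dual}.
\end{proof}

By (a), $\cL_\mu[f]$ is defined by localization whenever $a$ is finite-valued. We
apply $\cL_\mu$ to $F_x$ and $F_{xx}$ one derivative at a time, which gives a row
vector and a symmetric matrix.

From now on $\nu=\Phi_x(\bar X)$. By the Riesz theorem and (H2), this is a
measure of the kind just considered. The \emph{first-order adjoint equation} is
\begin{equation}\label{adj}
Y(s)^\top=g_x(s)+\cL_{\nu+Ydt}[F_x](s),\qquad Y\in\cY .
\end{equation}
It has a unique solution by Theorem~\ref{solv}. We write $\cL=\cL_{\nu+Ydt}$ and
define the \emph{Hamiltonian}
\begin{equation}\label{ham}
H(s,x,u)=g(s,x,u)+\cL[F(\cdot,\cdot,x,u)](s).
\end{equation}
Its increment and derivatives along $(\bar X,\bar u)$ are understood as
\[
\delta H=\delta g+\cL[\delta F],\qquad
\delta H_x=\delta g_x+\cL[\delta F_x],\qquad
H_{xx}=g_{xx}+\cL[F_{xx}].
\]
By Lemma~\ref{pairing}(d), $H_{xx}\in\cY$, and $\delta H_x\in\cY$ for bounded
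directions. Hence the random bilinear form
\begin{equation}\label{Q}
Q[x,y]=\Phi_{xx}(\bar X)[x,y]+\int_0^Tx(s)^\top H_{xx}(s)y(s)\,ds
\end{equation}
satisfies
\begin{equation}\label{Qb}
\E|Q[x,y]|\le C\|x\|_{(4)}\|y\|_{(4)}.
\end{equation}
Here $x$ and $y$ may be elements of $\cS^4$, their interpolations, or differences
of these; they need not be adapted.

Let $v$ be a bounded direction and $E\subset[0,T]$ a Borel set. The spike
variation $u^E$ equals $v$ on $E$ and $\bar u$ elsewhere. Let $X^E$ be its state.
Put $\cA x=\cI[F_xx]$, and let $X_1^E$ solve
\begin{equation}\label{X1}
X_1^E(t)=\int_E\delta\sigma(t,s)\,dW(s)+\cA X_1^E(t).
\end{equation}

\begin{theorem}\label{expansion}
Assume {\rm(K)}, {\rm(H1)} and {\rm(H2)}, and let $v$ be a bounded direction.
Write $\gamma=\gamma(E)$ and $\gamma_0=\gamma_0(E)$. For every $p\ge2$,
\begin{equation}\label{statevar}
\|X^E-\bar X\|_{(p)}+\|X_1^E\|_{(p)}\le C\gamma,\qquad
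\|X^E-\bar X-X_1^E\|_{(p)}\le C(\gamma_0+\gamma^2).
\end{equation}
Moreover, for a bounded nondecreasing function $\rho$ with $\rho(0+)=0$,
\begin{multline}\label{costvar}
\Big|J(u^E)-J(\bar u)-\E\int_E\delta H\,ds-\tfrac12\E Q[X_1^E,X_1^E]\Big|\\
\le\gamma^2\rho(\gamma)+C\gamma\gamma_0
+C\gamma\Big(\E\int_E|\delta H_x|\,ds\Big)^{3/4}.
\end{multline}
Neither $C$ nor $\rho$ depends on $E$.
\end{theorem}

\section{Computing the Quadratic Form}

Let $v$ be a bounded direction. The response of the linearized equation to a unit
impulse of noise at time $\tau$ is given by $V^\tau(t)=0$ for $t\le\tau$ and
\begin{equation}\label{V}
V^\tau(t)=\delta\sigma(t,\tau)+\int_\tau^tb_x(t,s)V^\tau(s)\,ds
+\int_\tau^t\sigma_x(t,s)V^\tau(s)\,dW(s),\qquad t>\tau .
\end{equation}
We regard $V(t)=(V^\tau(t))_\tau$ as a process with values in
$\HH=L^2(0,T;\R^n)$, and use a jointly measurable representative. For such
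processes put
\[
[x]_p=\sup_t\Big(\int_0^T\|x^\tau(t)\|_p^2\,d\tau\Big)^{1/2}.
\]
Theorem~\ref{solv} shows that $V\in\cS^p$ and $[V]_p<\infty$ for all $p$.

The path $V^\tau(\cdot)$ may jump or blow up at $\tau$, so $\Phi_{xx}(\bar X)$
cannot be applied to it directly. We therefore set
\begin{equation}\label{Pm}
\cP_m(\tau)=\E_\tau Q[\Pi_mV^\tau,\Pi_mV^\tau].
\end{equation}
Write $X^i=X_1^{E_i}$ for $1\le i\le N$.

\begin{theorem}\label{rep}
Assume {\rm(K)}, {\rm(H1)} and {\rm(H2)}, and let $v$ be a bounded direction.
Then $\cP_m$ converges in $L^1(d\tau\,d\Pb)$ to a progressive process $\cP$, and
\begin{equation}\label{trace}
\lim_{N\to\infty}\sum_{i=1}^N\E Q[X^i,X^i]=\E\int_0^T\cP(\tau)\,d\tau .
\end{equation}
Suppose in addition that
$\Phi_{xx}(\bar X)[x,y]=\iint x(t)^\top\Theta(dt,dt')y(t')$ for a random matrix
measure $\Theta$ on $\TT^2$ with square-integrable total variation. Then
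\begin{equation}\label{Pexp}
\cP(\tau)=\E_\tau\Big[\iint V^\tau(t)^\top\Theta(dt,dt')V^\tau(t')
+\int_\tau^TV^\tau(t)^\top H_{xx}(t)V^\tau(t)\,dt\Big].
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. One short spike.} For $\tau\in E_{i+1}$, $1\le i<N$, put
\[
D^\tau(t)=\lambda^{-1/2}X^i(t),\qquad
w(\tau)=\lambda^{-1/2}\big(W(r_i)-W(r_{i-1})\big).
\]
Both are zero for $\tau\in E_1$. The process $w$ is progressive, with moments
bounded uniformly in $\tau$ and $N$. We claim that
\begin{equation}\label{DV}
[D-wV]_4\to0\qquad(N\to\infty).
\end{equation}
Let $\mathcal Z$ be the space of progressive $y$ with
$\int_0^T\|y(s)\|_8^2\,ds<\infty$. For $y\in\mathcal Z$ define
\[
(B_Ny)(\tau)=\lambda^{-1/2}\int_{E_i}y\,dW-w(\tau)y(\tau),\qquad\tau\in E_{i+1},
\]
and $B_Ny=0$ on $E_1$. By the BDG and H\"older inequalities, the operators
$B_N:\mathcal Z\to L^2(d\tau;L^4(\Omega))$ are uniformly bounded.

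If $y$ is continuous into $L^8(\Omega)$, subtract $y(r_{i-1})$ from $y$ in both
terms. This leaves $B_Ny$ unchanged and shows that $B_Ny\to0$. Such $y$ are dense
in $\mathcal Z$, as backward averaging shows. Hence $B_N\to0$ uniformly on
compact subsets of $\mathcal Z$. By (K1), the set
$\{\delta\sigma(t,\cdot):t\in[0,T]\}$ is compact. Finally,
\[
(D-wV)(t)=B_N\big(\delta\sigma(t,\cdot)\big)+\cA(D-wV)(t),
\]
and $[D-wV]_4<\infty$. So \eqref{DV} follows from Theorem~\ref{solv}(ii).

\emph{Step 2. Two fixed times.} Let $\xi\in L^2(\Omega;\R^{n\times n})$ and
$t,t'\in[0,T]$. Put $S(\tau)=V^\tau(t)^\top\xi V^\tau(t')$. We have
$\|X^N\|_{(4)}\le C\gamma(E_N)\to0$, and $[wV]_4\le C[V]_8$. So \eqref{DV} gives
\[
\sum_i\E\big[X^i(t)^\top\xi X^i(t')\big]
=\E\int_0^TD^\tau(t)^\top\xi D^\tau(t')\,d\tau+o(1)
=\E\int_0^Tw^2S\,d\tau+o(1).
\]
Also $\int_0^T\|S(\tau)\|_{3/2}\,d\tau\le\|\xi\|_2[V]_{12}^2<\infty$. For
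$\tau\in E_{i+1}$,
\[
\E\big[(w(\tau)^2-1)S(\tau)\big]
=\E\big[(w(\tau)^2-1)\big(\E_\tau S(\tau)-\E_{r_{i-1}}S(\tau)\big)\big].
\]
For a.e.\ $\tau$ this tends to zero, because the Brownian filtration is
left-continuous. By dominated convergence,
\begin{equation}\label{two}
\sum_i\E\big[X^i(t)^\top\xi X^i(t')\big]\longrightarrow\E\int_0^TS(\tau)\,d\tau .
\end{equation}
Now $Q[\Pi_mx,\Pi_mx]=\sum_{j,k}x(t_j)^\top\xi_{jk}\,x(t_k)$ with
$\xi_{jk}\in L^2(\Omega;\R^{n\times n})$. Therefore, for each $m$,
\begin{equation}\label{fin}
\sum_i\E Q[\Pi_mX^i,\Pi_mX^i]\longrightarrow\E\int_0^T\cP_m\,d\tau .
\end{equation}

\emph{Step 3. Removing the interpolation.} For signs $z\in\{-1,1\}^N$, let
$X^z=\sum_iz_iX^i$ and $z(s)=\sum_iz_i\one_{E_i}(s)$. Then
$X^z=\cI[F_xX^z+(0,z\,\delta\sigma)]$. By Proposition~\ref{wp} and
Lemma~\ref{max},
\[
\|X^z\|_{(4)}\le C,\qquad\|X^z-\Pi_mX^z\|_{(4)}\le Cc_m,
\]
uniformly in $N$ and $z$. For any bilinear form, its value at $(X^z,X^z)$,
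averaged over $z$, is the sum of its values at $(X^i,X^i)$. Hence \eqref{Qb} and
\eqref{fin} give
\begin{equation}\label{err}
\limsup_{N\to\infty}\Big|\sum_i\E Q[X^i,X^i]-\E\int_0^T\cP_m\,d\tau\Big|\le Cc_m .
\end{equation}

Let $B$ be a progressive set, and replace $v$ by $\bar u$ outside $B$. This
multiplies $\delta\sigma(t,\tau)$, $V^\tau$ and $\cP_m(\tau)$ by $\one_B(\tau)$,
and \eqref{err} holds with the same $C$. Comparing two indices, we get
\[
\Big|\E\int_0^T\one_B(\cP_m-\cP_{m'})\,d\tau\Big|\le C(c_m+c_{m'}).
\]
Take $B=\{\cP_m>\cP_{m'}\}$ and then its complement. We see that $(\cP_m)$ is
Cauchy in $L^1$, and \eqref{trace} follows from \eqref{err}.

\emph{Step 4. The explicit formula.} By the Cauchy--Schwarz inequality in $\HH$
and \eqref{dual}, the $L^1(d\tau\,d\Pb)$ distance between $\cP_m$ and the right
side of \eqref{Pexp} is at most
\[
2\big(\||\Theta|(\TT^2)\|_2+\|H_{xx}\|_*\big)\|V\|_{(4)}\|V-\Pi_mV\|_{(4)} .
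\]
This tends to zero, since $V\in\cS^4$.
\end{proof}

The proof shows that $\cP$ is local: replacing $v$ by $\bar u$ outside a
progressive set $B$ multiplies $\cP$ by $\one_B$. For arbitrary $v\in\cU$ we can
therefore define $\cP$ on each set $\{|\bar X|\le R\}$ through the direction
truncated to that set, and these definitions are consistent.

\section{Solvability of the Adjoint and Response Equations}

This section uses only Section~2 and Lemma~\ref{pairing}.

\begin{theorem}\label{solv}
Assume {\rm(K)}, {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[\rm(i)] Equation \eqref{adj} has a unique solution in $\cY$.
\item[\rm(ii)] For $p\ge2$ and progressive $\HH$-valued $\psi$ with
$[\psi]_p<\infty$, the equation $x=\psi+\cA x$ has a unique progressive solution
with $[x]_p<\infty$, and $[x]_p\le C[\psi]_p$.
\item[\rm(iii)] For a bounded direction and $\psi(t)=\delta\sigma(t,\cdot)$, this
solution $V$ satisfies \eqref{V}, and $V\in\cS^p$ and $[V]_p<\infty$ for all $p$.
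If $c$ is a scalar progressive process with $\sup_\tau\|c(\tau)\|_p<\infty$ for
all $p$, then $c(\tau)V^\tau(t)$ is the solution with free term
$c(\tau)\delta\sigma(t,\tau)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\cA=\sum_{i=1}^N\cA_i$ with $\cA_ix=\cI[\one_{E_i}F_xx]$. By
Lemma~\ref{max}, $\cA_i$ has norm at most $C\gamma(E_i)$ on progressive processes
normed by $\|\cdot\|_{(p)}$. The same bound holds for $[\,\cdot\,]_p$: apply the
BDG and Minkowski inequalities for each $\tau$, then integrate in $\tau$. Choose
$N$ so that all these norms are at most $1/2$.

If $k>i$, then $\cA_kx$ vanishes on $E_i$, so $\cA_i\cA_k=0$. The expansion of
$\cA^j$ thus has at most $(j+1)^N$ nonzero terms, and in either norm
\begin{equation}\label{nil}
\|\cA^j\|\le(j+1)^N2^{-j}.
\end{equation}
This gives (ii), with $x=\sum_j\cA^j\psi$.

In (iii), $\psi\in\cS^p$ and $[\psi]_p<\infty$ for all $p$ by (K1). So the series
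converges in both norms. By induction, the $\tau$-component of each term vanishes
for $t\le\tau$, which gives \eqref{V}. The $\cF_\tau$-measurable factor $c(\tau)$
commutes with integrals over $(\tau,t]$, which gives the last assertion.

For (i), put $\cA'Y=\cL_{Ydt}[F_x]^\top$. By Lemma~\ref{pairing}, $\cA'$ maps
$\cY$ into itself, and
\[
\E\int_0^T\la\cA'Y,x\ra\,ds=\E\int_0^T\la Y,\cA x\ra\,ds
\]
for progressive $x$ with $\|x\|_{(2)}<\infty$. Iterating and using \eqref{dual},
we get $\|(\cA')^jY\|_*\le2\|\cA^j\|\,\|Y\|_*$. By \eqref{nil}, the operator
$\mathrm{Id}-\cA'$ is invertible on $\cY$. Equation \eqref{adj} reads
$(\mathrm{Id}-\cA')Y=g_x^\top+\cL_\nu[F_x]^\top$. Its right side lies in $\cY$,
by Lemma~\ref{pairing}(d) and $|g_x|\le L(1+|\bar X|)$.
\end{proof}

\section{The Maximum Principle and Its Scope}

\subsection{The main theorem}

\begin{theorem}\label{main}
Assume {\rm(H1)}, {\rm(H2)} and {\rm(K1)}. In setting {\rm(B)}, assume also
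{\rm(K2)}. Let $\bar u$ be optimal for Problem {\rm(C)}. Then for every
$v\in\cU$, and in particular for every constant $v\in U$,
\begin{equation}\label{MP}
H(\tau,\bar X(\tau),v(\tau))-H(\tau,\bar X(\tau),\bar u(\tau))
+\tfrac12\cP(\tau)\ge0,\qquad d\tau\,d\Pb\text{-a.e.}
\end{equation}
Here $H$ is defined by \eqref{adj}--\eqref{ham}, and $\cP$ is the process
associated with $v$ in Section~4.
\end{theorem}

\begin{proof}
First let $v$ be a bounded direction, and take $E=E_{N,\e}$. Let
$\chi_i\in\{0,1\}$ record whether $E_i$ is kept. Then $X_1^E=\sum_i\chi_iX^i$ and
$\mathbf M\chi_i\chi_j=\e^2+\e(1-\e)\one_{\{i=j\}}$. Hence
\begin{align*}
\mathbf M\,\E\int_E\delta H\,ds&=\e\,\E\int_0^T\delta H\,ds,\\
\mathbf M\,\E Q[X_1^E,X_1^E]&=\e^2\,\E Q[X_1^{[0,T]},X_1^{[0,T]}]
+\e(1-\e)\sum_i\E Q[X^i,X^i].
\end{align*}
By Jensen's inequality,
$\mathbf M\big(\E\int_E|\delta H_x|\,ds\big)^{3/4}\le C\e^{3/4}$. By
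Lemma~\ref{sets}, $\gamma(E)\le C\sqrt\e$ and $\gamma_0(E)\le C\e$ with
probability tending to one as $N\to\infty$. The right side of \eqref{costvar} is
bounded uniformly in $E$. So the upper limit of its average is at most
$C\e\rho(C\sqrt\e)+C\e^{5/4}$. With \eqref{trace}, we obtain
\begin{equation}\label{varformula}
\limsup_{N\to\infty}\Big|\mathbf MJ(u^{E_{N,\e}})-J(\bar u)
-\e\,\E\int_0^T\big(\delta H+\tfrac12\cP\big)d\tau\Big|=o(\e),\qquad\e\to0 .
\end{equation}
Each realization of $E_{N,\e}$ is a deterministic set and gives a control in
$\cU$. Optimality therefore implies
$\E\int_0^T(\delta H+\frac12\cP)\,d\tau\ge0$.

For general $v$, let $B=\{\delta H+\frac12\cP<0\}\cap\{|\bar X|\le R\}$. Apply
the last inequality to the bounded direction that equals $v$ on $B$ and $\bar u$
elsewhere. By locality, $B$ is a null set. Now let $R\to\infty$.
\end{proof}

\subsection{The case of a deterministic horizon and bounded kernels}\label{secWY}

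We check that Theorem~\ref{main} contains \cite[Theorem 6.1]{WY}. There
$\Phi(x)=h(x(T))$ and $\varphi$ is continuous into $L^4(\Omega)$. The functions
$F(t,s,0,u)$, $F_x$ and $F_{xx}$ are bounded, $F$ and $F_x$ are uniformly
continuous in $t$, and $F_{xx}$ is uniformly continuous in $x$. The costs satisfy
(H2); its integrability requirements are implicit in \cite{WY}.

Difference quotients of $F_x$ show that $F_{xx}$ is uniformly continuous in $t$
as well. Let $\varpi_0$ be a common concave modulus in $t$, and put
\[
\kappa_0(t,t',s)=\kappa_1(t,t',s)
=|\one_{\{s<t\}}-\one_{\{s<t'\}}|+\varpi_0(|t-t'|)^{1/2}.
\]
Then (K1) and (H1) hold in setting (A). For the last requirement in (H1), use
$\min(y,y')\le\sqrt{yy'}$ to combine the moduli in $t$ and in $x$.

Write $h_x(\bar X(T))^\top=\E h_x(\bar X(T))^\top+\int_0^T\zeta\,dW$. For a
square-integrable progressive $Y$, write $Y(t)=\E Y(t)+\int_0^tZ(t,s)\,dW(s)$.
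Then
\begin{align*}
\cL_{\nu+Ydt}[f](s)={}&\la\E_sh_x(\bar X(T))^\top,f_0(T,s)\ra+\la\zeta(s),f_1(T,s)\ra\\
&+\int_s^T\big(\la\E_sY(t),f_0(t,s)\ra+\la Z(t,s),f_1(t,s)\ra\big)dt .
\end{align*}
Indeed, both sides have properties (a) and (b) of Lemma~\ref{pairing}, and these
determine them. So the M-solution of the first-order BSVIE in \cite{WY} solves
\eqref{adj}. By uniqueness, the two Hamiltonians agree.

Let $(P_i,Q_i)_{1\le i\le4}$ solve the second-order system of \cite[Section
4]{WY}; existence, with square-integrable components, is their Theorem~5.1. Fix
a bounded direction and a time $\tau$, and write $V=V^\tau$. As in \cite{WY},
introduce
\[
\cV(t,r)=\delta\sigma(t,\tau)+\int_\tau^rb_x(t,s)V(s)\,ds
+\int_\tau^r\sigma_x(t,s)V(s)\,dW(s),\qquad\tau\le r\le t,
\]
which has bounded moments of all orders. Put
\begin{align*}
\Lambda(r)={}&\cV(T,r)^\top P_1(r)\cV(T,r)
+\E_r\int_r^T\Big[2\cV(s,r)^\top P_2(s)\cV(T,r)+\cV(s,r)^\top P_3(s)\cV(s,r)\\
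&\hspace{5.2cm}+2\int_s^T\cV(s,r)^\top P_4(t,s)\cV(t,r)\,dt\Big]ds .
\end{align*}
The second-order term in \cite[Theorem 6.1]{WY} is $\frac12\Lambda(\tau)$, and
$\Lambda(T)=V(T)^\top h_{xx}V(T)$.

Apply It\^o's formula in $r$, using $d_r\E_rP_2(s)=Q_2(s,r)\,dW(r)$ and the
corresponding relations for $P_1,P_3,P_4$. The drift of $\Lambda$ is
\[
2V(r)^\top A_2(r)\cV(T,r)+2\int_r^TV(r)^\top A_4(t,r)\cV(t,r)\,dt
+V(r)^\top\big(A_3(r)-H_{xx}(r)\big)V(r).
\]
Here $A_i$ is the $\cF_r$-conditional expectation of the right side of the
equation for $P_i$, minus $P_i$. (In the equation for $P_3$ the double integral
runs over a triangle, as in its derivation in \cite{WY}.) Thus $A_i=0$, and
\[
\Lambda(\tau)=\E_\tau\Big[V(T)^\top h_{xx}V(T)
+\int_\tau^TV(r)^\top H_{xx}(r)V(r)\,dr\Big]=\cP(\tau)
\]
by \eqref{Pexp}. So \eqref{MP} is the inequality of Wang and Yong.

\subsection{Random horizons}

Let $h(t,x)$ be jointly measurable, $\cF_T$-measurable in $\omega$, continuous in
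$(t,x)$ and $C^2$ in $x$. Assume that
\begin{equation}\label{hcond}
|h_{xx}|\le L,\qquad\E\sup_t\big(|h(t,0)|+|h_x(t,0)|^2\big)<\infty .
\end{equation}

\begin{corollary}\label{cor}
In setting {\rm(B)}, assume {\rm(K1)}, {\rm(K2)}, {\rm(H1)}, \eqref{hcond} and
the conditions on $g$ in {\rm(H2)}. Let $\theta$ be an $\cF_T$-measurable time
with values in $[0,T]$, and let $\bar u$ minimize \eqref{stopcost}. Then
\eqref{MP} holds with $g$ replaced by $g\,\Pb(\theta>s\mid\cF_s)$, with
$\nu=h_x(\theta,\bar X(\theta))^\top\delta_\theta$, and with
\[
\cP(\tau)=\E_\tau\Big[V^\tau(\theta)^\top h_{xx}(\theta,\bar X(\theta))V^\tau(\theta)
+\int_\tau^TV^\tau(t)^\top H_{xx}(t)V^\tau(t)\,dt\Big].
\]
The same conclusion holds in the following two cases.
\begin{itemize}
\item[\rm(i)] The pair $(\bar u,\theta)$ minimizes \eqref{stopcost} over all
controls and all stopping times bounded by $T$.
\item[\rm(ii)] The control $\bar u$ minimizes \eqref{cost} with
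$\Phi(x)=\min_th(t,x(t))$. Here $\theta$ is the first time at which
$h(t,\bar X(t))$ attains its minimum, and $g$ is left unchanged.
\end{itemize}
\end{corollary}

\begin{proof}
The functional $\Phi^\theta(x)=h(\theta,x(\theta))$ satisfies (H2), with
$\Theta=h_{xx}(\theta,\bar X(\theta))\delta_{(\theta,\theta)}$. Replacing
$\one_{\{s<\theta\}}$ by its optional projection does not change the running
cost. Now apply Theorem~\ref{main} and \eqref{Pexp}. In (i), $\bar u$ is optimal
for the fixed time $\theta$. In (ii), $\Phi\le\Phi^\theta$ with equality at
$\bar X$, so $\bar u$ is also optimal for $\Phi^\theta$.
\end{proof}

\begin{example}\label{ex}
Let $T=2$, $U=\{0,1\}$ and $X(t)=\int_0^tK(t-s)u(s)\,dW(s)$, with $K(r)=e^{-r}$.
Let $\theta=1$ on $A=\{W(1)>0\}$ and $\theta=2$ otherwise. Take $h=x$ and $g=-u$
in \eqref{stopcost}. We have
\[
\one_A=\frac12+\int_0^1q\,dW,\qquad
q(s)=\frac1{\sqrt{2\pi(1-s)}}\exp\Big(-\frac{W(s)^2}{2(1-s)}\Big).
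\]
Here $Y=0$, $\cP=0$ and $\nu=\one_A\delta_1+(1-\one_A)\delta_2$. By \eqref{pair},
\[
H(s,x,u)=u\Big(q(s)\big[K(1-s)-K(2-s)\big]\one_{\{s<1\}}-\one_{\{s<\theta\}}\Big).
\]
The cost equals $\E\int_0^2H\,ds$, so optimal controls exist. They vanish where
$s<1$ and $q(s)[K(1-s)-K(2-s)]>1$, which is a set of positive measure.

If one merely writes $\theta$ for $T$ in the Hamiltonian of \cite{WY}, the result
is $-u$ on $\{s<\theta\}$, because $h_x=1$ has zero martingale integrand. That
would wrongly force $u=1$ there. The missing term comes from the dependence of
$\theta$ on the noise. It disappears when $K$ is constant, that is, for an SDE.
\end{example}

\subsection{Sharpness of the kernel condition}

We use Talagrand's majorizing measure theorem \cite{Tal87} in the form of
\cite[Theorem 2.4.1]{Tal14}. If $(G(t))_{t\in S}$ is a separable centered
Gaussian process and $d_G(t,t')=\|G(t)-G(t')\|_2$, then there are sets
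$S_j\subset S$ with at most $2^{2^j}$ points such that
\begin{equation}\label{MMT}
\sup_{t\in S}\sum_{j\ge0}2^{j/2}d_G(t,S_j)\le C\,\E\sup_{t,t'\in S}\big(G(t)-G(t')\big),
\end{equation}
with $C$ universal. We also use a standard consequence of Gaussian concentration.
If the variances are bounded and $\sup G<\infty$ with positive probability, then
$\E\sup|G|<\infty$.

\begin{theorem}\label{sharp}
Assume {\rm(K1)}.
\begin{itemize}
\item[\rm(i)] If $d_1\le d_G$ for a centered Gaussian process $G$ with continuous
paths on $[0,T]$, then {\rm(K2)} holds. If
$\kappa_1(t,t',s)=|K(t,s)-K(t',s)|$ for a scalar kernel $K$ vanishing for
$s\ge t$, then {\rm(K2)} holds if and only if $\int_0^tK(t,s)\,dW(s)$ has a
continuous version.
\item[\rm(ii)] Let this kernel be $K(t-s)$, with $K\in L^2(0,T)$ nonnegative and
nonincreasing. Then {\rm(K2)} is equivalent to \eqref{test}. If \eqref{test}
fails, there is a stopping time $\theta\le T$, with countably many values, such
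that the problem
\[
\text{minimize }\ \E X(\theta),\qquad X(t)=\int_0^tK(t-s)u(s)\,dW(s),\qquad U=\{0,1\},
\]
has value $-\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $\E\sup|G|<\infty$. By dominated convergence, for each $k\ge1$ we can
divide $[0,T]$ into $N_k$ intervals, on each of which the expected oscillation of
$G$ is at most $2^{-k}$. Apply \eqref{MMT} on each interval. Choose
$1\le j_1<j_2<\cdots$ with $N_k\le2^{2^{j_k-1}}$. For $j_k\le j<j_{k+1}$, let
$S_j$ be the union of the sets of index $j-1$ belonging to these $N_k$ intervals.
For $j<j_1$, let $S_j=\{0\}$. Then $S_j$ has at most $2^{2^j}$ points, and
\[
\sum_{j_k\le j<j_{k+1}}2^{j/2}d_1(t,S_j)\le C2^{-k}\qquad\text{for all }t.
\]
This is (K2). For a scalar kernel, $d_1$ is the metric $d_G$ of
$G(t)=\int_0^tK(t,s)\,dW(s)$, and the converse implication is Lemma~\ref{max}.

(ii) Put $D(y)=(\int_0^yK^2)^{1/2}$. Since
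$(K(r)-K(r+y))^2\le K(r)^2-K(r+y)^2$,
\[
D(|t-t'|)\le d_1(t,t')\le\sqrt2\,D(|t-t'|).
\]
The function $D^2$ is nondecreasing and subadditive. Splitting the integral in
\eqref{test} at the points $T2^{-2^j}$, we see that \eqref{test} is equivalent to
\begin{equation}\label{series}
\sum_j2^{j/2}D(T2^{-2^j})<\infty .
\end{equation}
If \eqref{series} holds, uniform grids give (K2).

Suppose that \eqref{series} fails. Let $G(t)=\int_0^tK(t-s)\,dW(s)$, and let
$\mathbb D$ be the set of dyadic points of $[T/2,T]$. We claim that
$\inf_{\mathbb D}G=-\infty$ a.s. Otherwise $\E\sup_{\mathbb D}|G|<\infty$. Then
\eqref{MMT} gives sets $S_j$ for which $\sum_j2^{j/2}d_1(t,S_j)$ is bounded on
$\mathbb D$. By (K1) and Fatou's lemma, it is bounded on $[T/2,T]$. The points of
this interval at Euclidean distance at least $T2^{-2^j-3}$ from $S_j$ form a set
of measure at least $T/4$. Integrating in $t$ gives
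$\sum_j2^{j/2}D(T2^{-2^j-3})<\infty$, which implies \eqref{series}. This
contradiction proves the claim. In particular $G$ has no continuous version, and
(K2) fails by (i).

Partition $\Omega$ into events $A_1,A_2,\ldots\in\cF_{T/2}$ of positive
probability, and put $R_k=1/\Pb(A_k)$. Choose finite sets
$\mathbb D_k\subset\mathbb D$ such that
\[
\Pb\big(A_k\cap\{\min_{\mathbb D_k}G\le-R_k\}\big)\ge\tfrac12\Pb(A_k).
\]
On $A_k$, let $\theta$ be the first point of $\mathbb D_k$ at which $G\le-R_k$,
and let $\theta=T$ if there is none. This is a stopping time. We have
$G(\theta)^+\le|G(T)|$ and $\E G(\theta)^-\ge\sum_k\frac12=\infty$. So the control
$u\equiv1$ has cost $-\infty$.
\end{proof}

\begin{remark}
The kernel $K(r)=r^{-1/2}(2\beta+\log(T/r))^{-\beta}$ is nonincreasing. It lies
in $L^2$ when $\beta>1/2$, and satisfies \eqref{test} exactly when $\beta>1$. For
$1/2<\beta\le1$, Theorem~\ref{main} therefore applies at a deterministic horizon,
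while a random horizon can make the problem degenerate.

The uniform continuity in $t$ assumed in \cite{WY} does not imply (K2) either.
Take $T=2$ and
\[
K(t,s)=\one_{\{s<1\}}\sum_{k\ge1}(\log(k+1))^{-1/4}\phi_k(t)\sin(k\pi s),
\]
where the $\phi_k$ are continuous bumps of height one with disjoint supports in
$(1,2)$. This kernel is bounded, and continuous in $t$ uniformly in $s$. At the
peaks of the bumps, $\int_0^tK(t,s)\,dW(s)$ takes independent Gaussian values
with variances $\frac12(\log(k+1))^{-1/2}$. These are almost surely unbounded.
\end{remark}

\section{Proof of Theorem \ref{expansion}}

Put $\Delta=X^E-\bar X$ and $X_1=X_1^E$.

\emph{Step 1. The size of $\Delta$ and $X_1$.} We have
\[
\Delta=\cI[\one_E\delta F]+\cI\big[F(\bar X+\Delta,u^E)-F(\bar X,u^E)\big].
\]
Since $\delta F$ is dominated by a constant, Lemma~\ref{max} gives
$\|\cI[\one_E\delta F]\|_{(p)}\le C\gamma$ for all $p$. By Proposition~\ref{wp},
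this equation has a solution in $\cS^p$ of norm at most $C\gamma$. By uniqueness
in $\cS^2$, that solution is $\Delta$. The same argument applies to \eqref{X1}.

\emph{Step 2. The difference $\Delta-X_1$.} We have $\Delta=\cI f$, where
\[
f=\big[F(X^E,\bar u)-F(\bar X,\bar u)\big]
+\one_E\big[F(X^E,v)-F(X^E,\bar u)\big].
\]
Apply Taylor's formula with integral remainder to both brackets, and to their
increments in $t$. By (H1),
\begin{equation}\label{taylor}
f-F_x\Delta=\one_E\delta F+\tfrac12F_{xx}[\Delta,\Delta]
+\one_E\delta F_x\Delta+R_1+\one_ER_2,
\end{equation}
where $R_1$ is dominated by $\varpi(|\Delta|)|\Delta|^2$ and $R_2$ by
$C|\Delta|^2$. Therefore
\[
(\mathrm{Id}-\cA)(\Delta-X_1)
=\cI\big[(\one_E\delta b,0)+\tfrac12F_{xx}[\Delta,\Delta]
+\one_E\delta F_x\Delta+R_1+\one_ER_2\big].
\]
By Lemma~\ref{max} and Step~1, the right side has norm at most
$C(\gamma_0+\gamma^2)$ in $\cS^p$. Proposition~\ref{wp} now completes the proof
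of \eqref{statevar}. With \eqref{Qb}, we also get
\begin{equation}\label{QQ}
\big|\E Q[\Delta,\Delta]-\E Q[X_1,X_1]\big|\le C\gamma(\gamma_0+\gamma^2).
\end{equation}

\emph{Step 3. Duality.} Lemma~\ref{pairing}(b) gives
\[
\E\int_0^T\cL[f]\,ds=\E\,\Phi_x(\bar X)\Delta+\E\int_0^T\la Y,\Delta\ra\,ds .
\]
By \eqref{adj} and Lemma~\ref{pairing}(a),
$\la Y,\Delta\ra=g_x\Delta+\cL[F_x\Delta]$. Hence
\begin{equation}\label{duality}
\E\Big[\Phi_x(\bar X)\Delta+\int_0^Tg_x\Delta\,ds\Big]
=\E\int_0^T\cL[f-F_x\Delta]\,ds .
\end{equation}
Expand $g$ as in \eqref{taylor}, and expand $\Phi$ to second order. Then insert
\eqref{duality} and \eqref{taylor}. The result is
\begin{equation}\label{exact}
J(u^E)-J(\bar u)=\E\int_E\delta H\,ds+\tfrac12\E Q[\Delta,\Delta]
+\E\int_E\delta H_x\Delta\,ds+\mathcal R,
\end{equation}
where
\begin{align*}
|\mathcal R|\le{}&\E\big[\varpi_\Phi(|\Delta|_\TT)|\Delta|_\TT^2\big]
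+\E\int_0^T\big(\varpi(|\Delta|)+C\one_E\big)|\Delta|^2ds\\
&+\E\int_0^T\big(|\cL[R_1]|+|\cL[\one_ER_2]|\big)ds .
\end{align*}
Here $|x|_\TT=\sup_{t\in\TT}|x(t)|$, and
\[
\varpi_\Phi(y)=\sup_{|x|_\TT\le y}\|\Phi_{xx}(\bar X+x)-\Phi_{xx}(\bar X)\| .
\]
This random modulus is measurable, by separability of $C(\TT;\R^n)$. It is at
most $2L$ and tends to zero as $y\to0$.

\emph{Step 4. The error terms.} We may assume $\gamma>0$. By the H\"older and
Chebyshev inequalities, the first term in the bound for $\mathcal R$ is at most
\[
C\gamma^2\Big(\|\varpi_\Phi(\sqrt\gamma)\|_2
+\Pb(|\Delta|_\TT>\sqrt\gamma)^{1/2}\Big)
\le C\gamma^2\big(\|\varpi_\Phi(\sqrt\gamma)\|_2+\sqrt\gamma\big).
\]
This is $o(\gamma^2)$ by dominated convergence.

For each $\eta>0$ there is $C_\eta$ with $\varpi(y)\le\eta+C_\eta y$. So
\[
\big\|\varpi(|\Delta|)|\Delta|^2\big\|_{(2)}\le C\eta\gamma^2+CC_\eta\gamma^3 .
\]
By Lemma~\ref{pairing}(c), the terms containing $\varpi$ or $R_1$ are thus
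$o(\gamma^2)$. By the same lemma and $|E|\le\gamma$, the two remaining terms are
at most $C\gamma^3$. All these bounds are uniform in $E$.

Finally, H\"older's inequality and \eqref{dual} give
\begin{align*}
\E\int_E|\delta H_x||\Delta|\,ds
&\le\Big(\E\int_E|\delta H_x|\,ds\Big)^{3/4}
\Big(\|\delta H_x\|_*\|\Delta\|_{(8)}^4\Big)^{1/4}\\
&\le C\gamma\Big(\E\int_E|\delta H_x|\,ds\Big)^{3/4}.
\end{align*}
Together with \eqref{QQ} and \eqref{exact}, these estimates prove
\eqref{costvar}. \qed

\section{Concluding Remarks}

Under the smoothness assumptions (H1)--(H2), the maximum principle of Wang and
Yong extends to path-dependent terminal costs and random horizons. For scalar
diffusion kernels of product form, the only additional requirement on the kernel
is sample continuity of the associated Gaussian process.

Some limits of the result should be kept in mind. Condition (K2) is sharp in the
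sense of Theorem~\ref{sharp}: without it, the simplest state has no continuous
trajectory, and for monotone convolution kernels the value can be $-\infty$. For
general coefficients $\sigma(t,s,x,u)$, we have proved only that it is
sufficient. In setting (B), the second-order term is given by the forward
equation \eqref{V}; we have not derived a backward system for it like that of
\cite{WY}. Finally, exit times of the controlled state, and convex nonsmooth
costs such as $\max_tX(t)$, are not covered.

\end{document}
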